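# Tight Sample Complexity Bounds for Monte Carlo Tree Search with Learned Evaluators

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo tree search (MCTS) is the procedure by which systems such as AlphaZero turn a learned evaluator into decisions. Its output is a discontinuous function of the evaluator's parameters, and every additional simulation creates new discontinuities. How many training instances ensure that, for all parameter settings, the empirical performance of the search is close to its expected performance? Existing guarantees grow linearly with the number of simulations $T$. We prove that for UCT and AlphaZero's selection rule the growth is logarithmic. With $d$ parameters, depth $\Delta$, and $k$ actions per node, search adds only $O(d\Delta\log(kT))$ to the standard pseudo-dimension bound for the evaluator network. We prove a matching worst-case lower bound for $T\ge 8\Delta^2$. We also show that MuZero's min-max normalization of values changes the answer exponentially. On binary trees of depth $O(\log T)$, it raises the pseudo-dimension from $O(d\log^2T)$ to $\Theta(dT)$.

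## 1 Introduction

Monte Carlo tree search [12, 18] is a standard way to spend computation at decision time. The algorithm repeatedly walks down a tree of possible futures, evaluates the node it reaches, and averages the result into statistics that steer later walks. In AlphaZero [25] and MuZero [23], the evaluations and action priors come from a neural network. The network's weights and the exploration constant are chosen using data.

What is deployed is the network together with the search, so it is this combination that must generalize. A bound for the network alone does not suffice, because a small change in one evaluation can redirect a simulation and thereby alter all later ones. More search could therefore mean more capacity to overfit. Chen et al. [9] asked how an algorithm placed on top of a network affects generalization, and gave an answer for gradient methods on quadratic objectives. For MCTS the question has, to our knowledge, remained open. The best applicable guarantees treat the search as a generic sequence of decisions [4, 10], and they ask for a training set that grows linearly with the simulation budget. In this paper we determine the correct worst-case dependence.

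### 1.1 Summary of main contributions

Our starting point is the analysis of branch-and-cut by Balcan, Prasad, Sandholm, and Vitercik [5], which builds on [3]. They suppress the part of the algorithm that depends on the whole tree, show that the true run embeds in the resulting auxiliary run, and induct over depth rather than over time. Their argument needs *path-wise* scores, which depend only on the path from the root to a node. MCTS scores violate this condition, since they average evaluations from everywhere below a node. We observe that they satisfy the opposite locality condition, which we call *subtree-wise*, and that the induction can then be run from the leaves upward.

In Section 3 we prove our main upper bound. For a piecewise affine network with $d$ parameters, $L$ layers, $U$ units, and $p$ pieces per activation, the pseudo-dimension of any cost determined by the search's choices is
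$$O\big(dL\log(2pU)+d\Delta\log(kT)\big).$$
The first term is the known bound for the network without search [6]. The result covers stochastic environments and two-player games, holds for every exploration constant, and assumes nothing about margins or weight norms. A level-by-level count in the style of [5] would be quadratic in $\Delta$. We obtain a linear dependence through a counting lemma whose induction carries only $d$ subtrees from one level to the next.

In Section 4 we show that the second term is necessary. For AlphaZero's rule with affine evaluators, the worst-case pseudo-dimension is $\Theta(d\Delta\log(kT))$ whenever $\Delta\ge3$ and $T\ge8\Delta^2$. This lower bound uses an exploration constant that is small relative to the values. We then show that locality is essential. MuZero rescales values by the smallest and largest means in the entire tree. These two shared numbers suffice to make the pseudo-dimension linear in $T$, for every positive exploration constant.

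### 1.2 Additional related research

We work in the framework of data-driven algorithm design [15]. Within it, Sakaue and Oki [22] study tabular heuristics for greedy best-first and A* search. Sharma and Suggala [24] study the exploration constant of UCB, which corresponds to a single decision node. Like them, we fix the randomness in advance. Work on the sample complexity of *planning*, such as [16], counts simulator calls on one instance, whereas we count training instances. The effect of inference-time computation on learning has also been studied for chain-of-thought generation; see Hanneke et al. [17] and the references there.

Our counting lemma uses two classical ideas. One is Warren's method of perturbing sign conditions and counting components of varieties [26], which underlies the bounds of Goldberg and Jerrum [14]. The other is to charge a feature of an arrangement to the few objects that define it, as in Clarkson and Shor [11]. Alonso and Montaña [1] give depth-dependent VC bounds for arithmetic networks, in a different model and with a quadratic dependence on $d$. Our lower bounds use bit extraction, a technique from the study of neural networks [6, 7]. Here the search itself performs the extraction.

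## 2 Main search model

### 2.1 General model of Monte Carlo tree search

Fix $k\ge2$ and $1\le\Delta\le T$. The last inequality loses nothing, since $T$ simulations cannot go deeper than $T$.

An *instance* is a rooted tree of depth at most $\Delta$. Each non-leaf node $v$ has an ordered, nonempty set of at most $k$ actions. Each action has a *tape* of $T$ pairs $(u,r)$, where $u$ is a child of $v$ and $r$ is a reward. The $i$th pair is the outcome of the $i$th use of that action. Every child appears on the tape of exactly one action, so $v$ has at most $kT$ children. A stochastic environment corresponds to random tapes. An instance is *deterministic* if every tape is constant.

A parameter $\theta\in\Theta\subseteq\mathbb R^d$ assigns each node a value $V_\theta(v)$ and each action a prior $P_\theta(v,a)$. The search stores a count $n(v,a)$ and a sum $S(v,a)$ for each action, both initially zero. The constant $\gamma$ is a discount factor, or $-1$ in an alternating two-player game.

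> **Algorithm 1 (MCTS).** Call `visit`(root) $T+1$ times, where `visit`$(v)$ is:
>
> 1. If $v$ is a leaf or this is the first call at $v$, return $V_\theta(v)$.
> 2. Select the first action $a$ that maximizes $\mathrm{score}(v,a)$.
> 3. Increment $n(v,a)$, and let $(u,r)$ be entry $n(v,a)$ of the tape of $a$.
> 4. Set $G=r+\gamma\cdot$`visit`$(u)$.
> 5. Add $G$ to $S(v,a)$ and return $G$.

The first call only evaluates the root, and the other $T$ calls are the *simulations*. Let $n(v)=\sum_a n(v,a)$. Let $Q(v,a)=S(v,a)/n(v,a)$ be the *mean* of $a$, with $Q(v,a)=0$ if $a$ is untried. We consider scores of the form
$$\mathrm{score}(v,a)=Q(v,a)+c\,P_\theta(v,a)\,\beta_v\big(n(v,a),n(v)\big).\tag{1}$$
The exploration constant $c$ is either fixed or a coordinate of $\theta$. The function $\beta_v$ is arbitrary but does not depend on $\theta$. It may take the value $+\infty$, in which case the score is $+\infty$. There are two main examples.

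- **PUCT**, the rule of AlphaZero, has $\beta_v(i,n)=\sqrt n/(1+i)$.
- **UCT** has uniform priors and the bonus $c\sqrt{\ln n(v)/n(v,a)}$. Untried actions have score $+\infty$.

**Definition 2.1 (Subtree-wise scores).** A score is *subtree-wise* if, given the instance and $\theta$, $\mathrm{score}(v,a)$ depends only on statistics stored in the subtree rooted at $v$.

Every score of the form (1) is subtree-wise.

The *evaluator* at each node is a feedforward network with at most $L$ layers and $U\ge L$ units. A unit forms a weighted sum of outputs from earlier layers, adds a bias, and applies an activation. All weights and biases are affine functions of $\theta$ that may depend on the node, which accounts for input features and weight sharing. Each activation is affine on each of at most $p$ intervals partitioning $\mathbb R$, and need not be continuous.

The network outputs $V_\theta(v)$ and a *weight* $y_a$ for each action. For $\theta\in\Theta$ we require $y_a\ge0$ and $Z=\sum_ay_a>0$, and we set $P_\theta(v,a)=y_a/Z$. An evaluator is *affine* if all its outputs are affine in $\theta$, so that $L=p=1$ and $U=k+1$. Softmax priors are treated in Section 4.2.

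### 2.2 Problem formulation

The *transcript* of a run lists the actions selected in each simulation. The *recommended action* is the most selected action at the root. Let $\mathrm{cost}_\theta(x)\in[0,1]$ be any function of the instance $x$ and of the transcript under $\theta$. One example is the regret of the recommended action. Another is the *prediction loss*, which indicates whether the recommended action differs from a target action supplied with the instance.

Instances are drawn independently from an unknown distribution. The pseudo-dimension $\mathrm{Pdim}(\mathcal F)$ of $\mathcal F=\{\mathrm{cost}_\theta:\theta\in\Theta\}$ is the largest $N$ for which there are instances $x_1,\dots,x_N$ and thresholds $\tau_1,\dots,\tau_N$ such that $(\mathbf 1[\mathrm{cost}_\theta(x_i)\ge\tau_i])_{i\le N}$ takes all $2^N$ values. A sample of size
$$O\big((\mathrm{Pdim}(\mathcal F)+\log(1/\delta))/\varepsilon^2\big)$$
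ensures, with probability $1-\delta$, that empirical and expected costs differ by at most $\varepsilon$ for every $\theta$ [19]. The guarantee therefore holds however $\theta$ is trained. Conversely, for small $\varepsilon$ and $\delta$, agnostically learning a binary class of VC dimension $N$ requires $\Omega((N+\log(1/\delta))/\varepsilon^2)$ samples [2, Chapter 5].

## 3 Generalization guarantees for Monte Carlo tree search

The proof has three steps. We first detach each subtree from the rest of the search (Lemma 3.1). We then express the search as a computation with one round of sign tests per level (Lemma 3.3). Finally, we count the outcomes of any such computation (Lemma 3.4).

Whether and when a node is visited depends on the whole tree. To suppress this dependence, define the *solo run at $v$* to be $T+1$ consecutive calls of `visit`$(v)$ from the initial state. It plays the role of the search without fathoming in [5].

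**Lemma 3.1.** *Fix $\theta$ and a subtree-wise score, and let $u$ be a descendant of $v$. If the solo run at $v$ makes an $i$th call at $u$, that call selects the same actions and returns the same value as the $i$th call of the solo run at $u$.*

*Proof.* A call at $u$ reads and changes only the state of the subtree rooted at $u$. That state changes only during calls at $u$, because every path into the subtree passes through $u$. By induction on $i$, it is the same in both runs just before the $i$th call. ∎

**Definition 3.2 (Test forests).** A *test forest* is a finite rooted forest in which each vertex has a level in $\{1,\dots,H\}$, and children have lower levels than their parents. Each vertex has a *record* at every $\theta\in\mathbb R^d$, defined from the leaves upward as follows. To each tuple of records of its children, the vertex associates a finite list of continuously differentiable functions $\mathbb R^d\to\mathbb R$, called *tests*. Its record at $\theta$ consists of its children's records at $\theta$ and the signs at $\theta$, in $\{-,0,+\}$, of the tests on the associated list.

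Level $j$ has *type* $(b_j,m_j)$, where $b_j,m_j\ge1$, if each of its vertices has at most $b_j$ children and lists of length at most $m_j$.

**Lemma 3.3.** *For every instance there is a test forest with a single root whose record determines the transcript for all $\theta\in\Theta$. It has $L$ levels of type $(1,pU)$, followed by $\Delta+1$ levels of type $(kT+1,k^2T^3)$. All tests are polynomials of degree at most $2L$.*

*Proof.* For each node $v$ of the instance, create a chain of $L$ vertices, one for each layer of its evaluator. Given the record of layer $j-1$, every pre-activation in layer $j$ is a known polynomial in $\theta$ of degree at most $j$. The tests of layer $j$ compare these polynomials with the breakpoints of their activations. The record at the top of the chain then determines polynomials of degree at most $L$ for $V_\theta(v)$, each $y_a$, and $Z$.

Next create a vertex $[v]$ at level $L+1+\Delta-\mathrm{depth}(v)$. Its children are the top of the chain of $v$ and the vertices $[u]$ for the children $u$ of $v$. We define its tests so that the following invariant holds.

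> For $\theta\in\Theta$, the record of $[v]$ determines all selections in the solo run at $v$. It also determines $T+1$ polynomials of degree at most $L$ whose values at $\theta$ are the returns of that run.

If $v$ is a leaf, no tests are needed. Otherwise, fix a tuple of records of the children of $[v]$. If no $\theta\in\Theta$ produces this tuple, use the empty list. If some $\theta\in\Theta$ does, proceed as follows.

Suppose that entry $i$ of the tape of $a$ is $(u,r)$, and that it is the $t$th occurrence of $u$ on that tape. By Lemma 3.1, the $i$th selection of $a$ yields $r$ plus $\gamma$ times the $t$th return of the solo run at $u$. This holds regardless of how selections of other actions are interleaved. Hence the mean of $a$ after $i$ selections is a known polynomial $q_{a,i}$ of degree at most $L$, with $q_{a,0}=0$.

Let the tests of $[v]$ be
$$Z\cdot(q_{a,i}-q_{a',i'})+c\,\big(y_a\beta_v(i,n)-y_{a'}\beta_v(i',n)\big)\tag{2}$$
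for all actions $a\neq a'$ and all $i,i',n\in\{0,\dots,T-1\}$ for which both values of $\beta_v$ are finite. There are at most $k^2T^3$ tests, each of degree at most $2L$. Since $Z>0$, their signs settle every comparison of finite scores that can arise at $v$. Comparisons with an infinite score are settled by the counts.

The record of $[v]$ therefore determines the sequence of selections at $v$. Together with the children's records, this determines the deeper selections and the polynomial returned by each call. The invariant follows, and Algorithm 1 is the solo run at the root. ∎

This forest can have exponentially many vertices. Our main counting result depends only on the types of its levels.

**Lemma 3.4.** *Consider a test forest with $N\ge d$ roots. Suppose that for any $s\le d$ tests $g_1,\dots,g_s$ and reals $t_1,\dots,t_s$, the set $\{\theta:g_i(\theta)=t_i\text{ for all }i\}$ has at most $B$ connected components. As $\theta$ ranges over $\mathbb R^d$, the tuple of records of the roots takes at most*
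$$\Big(\frac{2eN}{d}\Big)^dB^{2H+1}\prod_{j=1}^H(120\,b_jm_j)^d$$
*values.*

*Proof.* A *record of a vertex set $X$* is a tuple of records of its members that is attained at some $\theta$. A test *occurs* in a record if its sign is recorded there, either at a member of $X$ or at a descendant. By induction on the level, there are finitely many records and tests.

*Cells.* Choose one representative $\theta$ for each record of the set of roots. For each test $g$, choose $0<\eta_g<\eta'_g$ smaller than every nonzero value of $|g|$ at a representative. The *walls* of $g$ are the four equations $g=\pm\eta_g$ and $g=\pm\eta'_g$. The image of a continuously differentiable map $\mathbb R^d\to\mathbb R^{d+1}$ has measure zero, and different walls of one test are disjoint. We may therefore choose the thresholds so that no point lies on more than $d$ walls.

For a record $\sigma$ of $X$, define the *cell* $K_\sigma$ by imposing one condition for each test $g$ occurring in $\sigma$:
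$$g\ge\eta'_g,\qquad |g|\le\eta_g,\qquad\text{or}\qquad g\le-\eta'_g,$$
according as the recorded sign is $+$, $0$, or $-$. Cells are closed.

Distinct records of the same set $X$ have disjoint cells. Indeed, at a lowest vertex where two records differ, they use the same list and give some test different signs. The corresponding conditions are incompatible.

*Faces.* For a set $I$ of walls, let $W(I)$ be their common solution set, with $W(\emptyset)=\mathbb R^d$. A *face of $X$* is a pair $(\sigma,I)$ such that $\sigma$ is a record of $X$, $I$ is a set of walls of tests occurring in $\sigma$, and $K_\sigma\cap W(I)\ne\emptyset$. Every face has $|I|\le d$. Let $F(X)$ be the number of faces of $X$.

Each record $\sigma$ of the roots gives a face $(\sigma,\emptyset)$, because its cell contains its representative. So it suffices to count faces, which we do using three claims.

**Claim 1.** *For each face $(\sigma,I)$, there are a face $(\sigma,J)$ with $J\supseteq I$ and a connected component $C$ of $W(J)$ such that $C\subseteq K_\sigma$.*

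Take $J\supseteq I$ maximal such that $(\sigma,J)$ is a face. Let $\theta\in K_\sigma\cap W(J)$, and let $g$ occur in $\sigma$. If $J$ contains a wall of $g$, then $g$ is constant on $W(J)$, so its condition holds throughout $W(J)$. Otherwise, maximality implies that $\theta$ lies on no wall of $g$, so its condition holds near $\theta$. Thus $K_\sigma\cap W(J)$ is nonempty, open, and closed in $W(J)$, and it contains a component.

Because cells are disjoint, $C$ identifies $\sigma$ among the records of $X$. Given $J$, there are at most $B$ choices for $C$ and $2^d$ choices for $I$. Consequently,
$$F(X)\le 2^dB\cdot\big|\{J:(\sigma,J)\text{ is a face of }X\text{ for some }\sigma\}\big|.\tag{3}$$

**Claim 2.** *If $|X|\ge d$, then $F(X)\le 2^dB\sum_{Y\subseteq X,\,|Y|=d}F(Y)$.*

Let $(\sigma,J)$ be a face of $X$. Since $|J|\le d$, there is a $d$-element set $Y\subseteq X$ such that all tests involved in $J$ occur in the restriction $\sigma|_Y$. Since $K_\sigma\subseteq K_{\sigma|_Y}$, the pair $(\sigma|_Y,J)$ is a face of $Y$. The claim follows from (3).

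**Claim 3.** *Let $X$ consist of at most $d$ vertices of level at most $j$. Form $Y$ from $X$ by replacing each level-$j$ vertex with its children. Then $F(X)\le(8em_j)^dB\,F(Y)$.*

Let $(\sigma,J)$ be a face of $X$, and let $\sigma'$ be the record of $Y$ contained in $\sigma$. Let $J'$ consist of the walls in $J$ whose tests occur in $\sigma'$. Then $(\sigma',J')$ is a face of $Y$. The record $\sigma'$ determines the lists of the level-$j$ vertices of $X$, whose tests have at most $4dm_j$ walls in total. The set $J\setminus J'$ consists of at most $d$ of these walls, so it has at most $(4em_j)^d$ possible values. The claim follows from (3).

*Induction over levels.* Let $f_j$ be the maximum of $F(X)$ over sets of at most $d$ vertices of level at most $j$. Then $f_0=F(\emptyset)=1$. The set $Y$ in Claim 3 has at most $db_j$ vertices, all of level at most $j-1$. Hence
$$F(Y)\le(2eb_j)^dB\,f_{j-1},$$
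by Claim 2 if $|Y|\ge d$ and trivially otherwise. Since $16e^2<120$, Claim 3 gives
$$f_j\le(120\,b_jm_j)^dB^2f_{j-1}.$$
Applying Claim 2 to the $N$ roots bounds their number of faces by $(2eN/d)^dBf_H$, which proves the lemma. ∎

We can now prove our main upper bound.

**Theorem 3.5.** *For every score of the form (1) and every cost determined by the instance and the transcript,*
$$\mathrm{Pdim}(\mathcal F)=O\big(dL\log(2pU)+d\Delta\log(kT)\big).$$

*Proof.* Suppose that $N\ge d$ instances are shattered, and take the disjoint union of their forests from Lemma 3.3. By Milnor's theorem [20], the common zero set in $\mathbb R^d$ of polynomials of degree at most $D$ has at most $D(2D-1)^{d-1}$ connected components. We may therefore take $B=(4L)^d$ and $H=L+\Delta+1$ in Lemma 3.4. The records of the roots determine all $N$ costs, so $2^N$ is at most the bound in that lemma. Taking logarithms gives
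$$\frac Nd\le\log_2\frac{2eN}{d}+O\big((L+\Delta)\log(4L)+L\log(2pU)+\Delta\log(kT)\big).$$
We have $\Delta\log(4L)\le L\log(4L)+\Delta\log(4\Delta)$. Since $L\le U$ and $\Delta\le T$, the first term inside the $O(\cdot)$ is absorbed by the other two. Finally, $\log_2(2eN/d)\le N/(2d)+O(1)$, and the result follows. ∎

### 3.1 Multiple moves

An agent usually searches once per move and is judged on a whole episode. Suppose it makes at most $E$ moves, each chosen from the transcript of a fresh search. We include all randomness of the agent and the environment in the description of the episode. Each sequence of fewer than $E$ actions then leads to a fixed search instance, and there are at most $k^E$ such sequences.

**Corollary 3.6.** *Any cost determined by the episode and the moves played has pseudo-dimension*
$$O\big(dL\log(2pU)+d\Delta\log(kT)+dE\log k\big).$$

*Proof.* The costs of $N$ episodes are determined by the transcripts of at most $Nk^E$ instances. Repeat the proof of Theorem 3.5 with this many roots. ∎

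## 4 UCT, AlphaZero, and MuZero

### 4.1 Lower bounds for UCT and AlphaZero

All our lower bounds follow one scheme. Let $\Theta=[0,1]^d$ and $\gamma=1$, and let rewards be zero unless stated otherwise. Call $z$ an *$m$-bit code* if its binary expansion is $0.z_1\cdots z_m1$. For each coordinate $z=\theta_i$ and each $q\le m$, we construct an instance with two root actions. One designated action is recommended exactly when $z_q=1$, provided that $z$ is a code. The $d$ codes can be chosen independently, so the prediction loss shatters these $dm$ instances.

**Theorem 4.1.** *Let $\Delta\ge3$ and $T\ge8\Delta$. There is a $c_0=c_0(\Delta,T)>0$ such that the following hold for every $c\in(0,c_0]$, for the prediction loss on deterministic instances with affine evaluators and values in $[-1,1]$.*

*(a) For both UCT and PUCT, with $k=2$ and uniform priors,*
$$\mathrm{Pdim}(\mathcal F)\ge d(\Delta-2)\Big\lfloor\log_2\frac{T}{4\Delta}\Big\rfloor.$$

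*(b) For PUCT with $k\ge3$, $\mathrm{Pdim}(\mathcal F)\ge d(\Delta-2)\lfloor\log_2(k-1)\rfloor$.*

We prove (a) here and (b) in Appendix A. In the construction for (a), a node follows one action until its mean falls below that of a constant alternative. The amount by which it overshoots is a remainder, and that remainder stays in the node's running sum. A chain of such nodes performs long division, and their simulation costs add up rather than multiply.

*Proof of (a).* We first take $c=0$. Let $h=\Delta-2$, $\ell=\lfloor\log_2(T/(4\Delta))\rfloor$, and $M=2^\ell\ge2$. Fix $q\le h\ell$, and let $z$ be an $h\ell$-bit code. For $0\le j\le h$, define
$$w_j=2^{-\min\{j\ell,\,q-1\}},\qquad r_j=z\bmod w_j,\qquad t_j=j(M+2).$$
Each ratio $w_{j-1}/w_j$ is an integer between $1$ and $M$. The number $z$ is not a multiple of $w_h/2=2^{-q}$, and $z_q=1$ exactly when $r_h>w_h/2$.

Define offsets $o_j=t_jw_{j+1}$ for $j<h$ and $o_h=-w_h/2$. Define baselines $s_0=-3T$ and $s_j=s_{j-1}+w_j$. The instance is as follows.

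- Node $v_0$ has value $s_0+z$ and one action, which leads to a leaf of value $s_0$.
- For $1\le j\le h$, node $v_j$ has value $s_j+o_j+w_j$. Its first action, *side*, leads to a leaf of value $s_j$. Its second action, *down*, leads to $v_{j-1}$.
- The root has value $s_h$. Its *side* action leads to a leaf of value $s_h$, and its *down* action leads to $v_h$.

Only the value of $v_0$ depends on $\theta$. We have $t_h\le2hM<T/2$, so all values lie in $[-3T,-T]$. Since all returns are negative, both rules try *side*, then try *down*, and afterwards select the action with the larger mean.

Let $A_j(n)$ be the sum of the first $n\ge1$ returns of the solo run at $v_j$, minus $ns_j$. We claim that
$$A_j(n)=o_j+r_j\quad\text{or}\quad A_j(n)\ge o_j+w_j,\qquad\text{and the first case holds whenever }n\ge t_j.\tag{4}$$
For $j=0$ this is true because $A_0(n)=z=o_0+r_0$.

Assume (4) for $j-1$. By Lemma 3.1, after $n\ge1$ selections of *down* at $v_j$, the difference between the two means is $D(n)/n$, where $D(n)=A_{j-1}(n)-nw_j$. By (4),
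$$D(n)\ge r_{j-1}+(t_{j-1}-n)w_j,$$
with equality for $n\ge t_{j-1}$. Thus $D(n)$ is strictly positive for all $n$ smaller than
$$n^*=t_{j-1}+\lfloor r_{j-1}/w_j\rfloor+1\le t_{j-1}+M,$$
and $D(n^*)=r_j-w_j<0$. From then on, $v_j$ always selects *side*.

Selections of *side* contribute nothing to $A_j$. If $n'$ of the first $n$ calls select *down*, then $A_j(n)=o_j+w_j+D(n')$, where $D(0)=0$. This is at least $o_j+w_j$ while $n'<n^*$. It equals $o_j+r_j$ from call $n^*+2\le t_j$ onward. This proves (4).

At the root, after $n$ selections of *down*, the difference between the means has the sign of $A_h(n)$. By (4), this quantity is either $r_h-w_h/2$ or at least $w_h/2$. If $z_q=1$, it is always positive, and *down* is selected $T-1$ times. If $z_q=0$, *down* is selected at most $t_h<T/2$ times. So *down* is recommended exactly when $z_q=1$.

Dividing all values by $3T$ places them in $[-1,0)$ and changes no selection. Every comparison above is strict, except for ties between untried actions, which remain ties for all $c$. There are finitely many indices $q$, codes, and comparisons. Hence all the runs are unchanged for sufficiently small $c>0$. ∎

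Multiplying $c$, the values, and the rewards by a common positive factor does not change the search. Theorem 4.1 therefore holds for every $c>0$ if the range of values and rewards is unrestricted.

**Corollary 4.2.** *Let $\Delta\ge3$ and $T\ge8\Delta^2$. For PUCT with affine evaluators, the largest pseudo-dimension over exploration constants and costs is $\Theta(d\Delta\log(kT))$. The worst-case sample complexity of agnostic learning under the prediction loss is*
$$\Theta\left(\frac{d\Delta\log(kT)+\log(1/\delta)}{\varepsilon^2}\right).$$
*The same statements hold for UCT if also $T\ge k$.*

*Proof.* The upper bounds follow from Theorem 3.5. Since $T/(4\Delta)\ge\sqrt{T/2}$, Theorem 4.1(a) gives $\Omega(d\Delta\log T)$, which suffices when $k\le T$. For PUCT with $k>T$, use Theorem 4.1(b). The sample bounds follow from the results stated in Section 2.2. ∎

### 4.2 Softmax priors

AlphaZero applies $\tanh$ to its value output and a softmax to its policy outputs. If the arguments of $\tanh$ and $\exp$ are rounded to $b$ bits, these functions are piecewise constant with at most $2^b$ pieces. They form one additional level in Lemma 3.4 and add $O(db)$ to Theorem 3.5. The softmax can also be handled exactly, at a price that is independent of $T$.

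**Theorem 4.3.** *Suppose that $y_a=\exp(\phi_a)$, where $V_\theta(v)$ and the $\phi_a$ are outputs of a network as in Section 2.1. Then Theorem 3.5 holds with the additional term*
$$O\big((L+\Delta)(d^2k^2+dk\log(2L))\big).$$

*Proof.* In the proof of Lemma 3.3, the returns are still polynomials. Each test (2) becomes a polynomial of degree at most $2L$ in $\theta$ and in at most $k$ exponentials of polynomials of degree at most $L$. Any $d$ tests involve at most $dk$ exponentials.

We use the following case of Khovanskii's bound [13, Section 3]. Consider equations that are polynomials of degree at most $D$ in $\theta\in\mathbb R^d$ and in $s$ exponentials of polynomials of degree at most $D$. Their common solution set has at most $2^{O(s^2)}(2dD)^{O(d+s)}$ connected components. Thus Lemma 3.4 applies with $\log B=O(d^2k^2+dk\log(2L))$, and the rest of the proof is unchanged. ∎

### 4.3 Min-max normalization in MuZero

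MuZero [23, Appendix B] replaces $Q$ in the PUCT score by
$$\overline Q(v,a)=\frac{Q(v,a)-Q_{\min}}{Q_{\max}-Q_{\min}},$$
where the extremes range over all tried actions in the tree. They may be taken over current means or over all means observed so far, and our result holds for both versions. We set $\overline Q=0$ for untried actions and whenever $Q_{\max}=Q_{\min}$. We call this rule *normalized PUCT*. It is not subtree-wise.

**Theorem 4.4.** *Fix any $c>0$ and any integer $h\ge2$. Let $T=10\cdot2^h-1$ and $\Delta=h+3$. Consider deterministic instances with $k=2$, affine values, priors independent of $\theta$, and values and rewards in $[-1,1]$. Under normalized PUCT, the prediction loss satisfies*
$$dT/10\le\mathrm{Pdim}(\mathcal F)=O(dT).$$

Without normalization, Theorem 3.5 gives $O(d\log^2T)$ on the same instances. The proof of Theorem 4.4 is in Appendix B. It stores the bits extracted so far in the mean of a root action. That mean is $Q_{\max}$, so the normalization passes it to every node, and one more simulation through that action can extract one more bit.

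### 4.4 Comparison to existing bounds

Balcan et al. [4] bound the pseudo-dimension of general score-driven search. Cheng and Basu [10] sharpen their bound to $O(dR\log k)$ for $R$ decisions among $k$ actions with linear scores. They also give a bound for neural scores, which is again linear in $R$. MCTS makes up to $T\Delta$ selections, so with affine values and fixed priors these results give $O(dT\Delta\log k)$. Theorem 3.5 replaces $T\log k$ by $\log(kT)$. By Theorem 4.4, no analysis that applies to arbitrary score-driven search can achieve this.

The depth-dependent bounds of [3, 5] require path-wise scores and do not apply to MCTS. For trees of depth one, the bound of Sharma and Suggala [24] for tuning $c$ in UCB is already logarithmic in $T$. It concerns reward sequences that are fixed in advance. In a deeper tree, those sequences are produced by other searches and depend on the parameters being learned.

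## 5 Conclusions and future research

We determined the worst-case sample complexity of learning an affine evaluator for MCTS, and showed that search contributes only an additive term for piecewise affine networks. With the local rules of UCT and AlphaZero, the dependence on the simulation budget is logarithmic. With MuZero's global normalization, it can be linear.

Our lower bounds, like other bit-extraction arguments, need high numerical precision, and they do not show that practical systems overfit. Theorem 4.1 also needs $c$ to be small relative to the values. We do not know whether the product $\Delta\log T$ is necessary when $c$ and the value range are both fixed constants. Other open cases are an exact $\tanh$ value head and transposition tables, which invalidate Lemma 3.1. Finally, our guarantees assume a fixed distribution of instances, as in policy search with fixed scenarios [21]. Extending them to the changing distributions of self-play is a natural next step.

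## A Analysis of learned priors

*Proof of Theorem 4.1(b).* Let $h=\Delta-2$ and $\ell=\lfloor\log_2(k-1)\rfloor$. Fix $q\le h\ell$, and let $z$ be an $h\ell$-bit code. Assume that $0<c\sqrt T<1/(6T)$, so that every exploration bonus is below $1/(6T)$.

For $0\le j\le h$ and each dyadic interval $I\subseteq[0,1]$ of length $2^{-j\ell}$, create a node $v_I$ of value $1$.

- If $j<h$, the first action of $v_I$ has weight $0$ and leads to a leaf of value $0$. The other $2^\ell$ actions lead to the nodes of the subintervals of $I$. The subinterval with midpoint $s$ has weight $1+2sz-s^2$. This is positive and affine in $z$. It equals $1+z^2-(z-s)^2$, so it is largest for the midpoint nearest to $z$.
- If $j=h$, the node $v_I$ has one action. It leads to a leaf whose value is the $q$th bit of the points in the interior of $I$.

Suppose that $z\in I$ and $j<h$. At the first selection at $v_I$, all scores are zero, so the first action is taken and returns $0$. The second selection takes the action of largest weight, which leads to the subinterval containing $z$ and returns $1$. All returns are nonnegative, so this action's mean stays at least $1/T$, and it is always selected afterwards. By induction, the returns of $v_{[0,1]}$ are $h$ copies of the pair $(1,0)$, then a $1$, and then $z_q$ repeatedly.

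The root has two actions with uniform priors. The first has reward $-1/3$ and leads to $v_{[0,1]}$. The second leads to a leaf of value $0$. The first action is selected initially.

If $z_q=1$, the mean of the first action is always at least $1/6$, so it receives every simulation. If $z_q=0$, its mean after $3h+4$ selections would be
$$\frac{h+1}{3h+4}-\frac13\le-\frac1{3T},$$
and its score would remain negative from then on. It therefore receives at most $3h+4<T/2$ simulations. So the first action is recommended exactly when $z_q=1$. ∎

## B Analysis of min-max normalization

*Proof of Theorem 4.4.* We begin with the lower bound. Let $m=2^h$, so that $T=10m-1$. Fix $q\le m$, and let $z$ be an $m$-bit code. Set
$$\eta=\min\Big\{\frac12,\frac{c}{8(T+1)^2}\Big\},\qquad\mu=\frac{\eta}{5m},\qquad\lambda=\frac{\mu}{10m},\qquad\nu=\frac{\lambda}{4m},$$
$$\zeta=\min\Big\{\frac1{12},\frac{\nu}{2c}\Big\},\qquad\xi=\frac{c\zeta}{\sqrt2}.$$

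*The instance.* The root has two actions with uniform priors, each with reward $1$. The first, *main*, leads to the top $v^\circ$ of a complete binary tree of height $h$. The second, *reference*, leads to a node of value $0$ whose only action leads to a leaf of value $0$.

The $m-1$ internal nodes of the binary tree are called *routers*. They have value $0$ and uniform priors. Its $m$ bottom nodes are called *readers*. The $i$th reader from the left has value $(m-i)\lambda$. The sum $\Lambda$ of these values is at most $m\mu/10$.

Now number the readers $t=1,\dots,m$ in the order in which they are reached when every router alternates between its actions, starting with the left one. Define
$$n_t=4m+t-2,\qquad\Sigma_t=\Lambda+(2m+t-1)\mu,\qquad\omega_t=\xi\Big(1+\frac{\Sigma_t+\nu(z-2^{-t})}{n_t}\Big).$$
Each $\omega_t$ is affine in $z$, and $0\le\omega_t\le2\xi\le\nu$ for all $z\in[0,1]$. Reader $t$ has two actions. Each leads to a child whose only action leads to a leaf, as follows.

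| Action | Prior | Value of the child | Value of the leaf |
|---|---|---|---|
| first | $1/2+\zeta$ | $\mu-\omega_t$ | $\mu$ if $t\ne q$, and $-5m\mu$ if $t=q$ |
| second | $1/2-\zeta$ | $\mu+\omega_t$ | $\mu+\nu2^{-t}$ |

All values lie in $[-\eta,\eta]$. We call the leaf of value $-5m\mu$ the *trap*. Every other value below a reader is within $\nu$ of $\mu$.

*Counts stay balanced.* The first four simulations select *main*, *reference*, *main*, *reference*, and each returns $1$. From then on, *reference* has mean $1$ and the action below it has mean $0$. Hence $Q_{\max}-Q_{\min}\ge1$ and $Q_{\min}\ge-\eta$. It follows that at every node, the values of $\overline Q$ for two actions differ by at most $2\eta$.

Suppose the root or a router has counts $i+1$ and $i$. The bonus favors the less selected action by at least
$$\frac{c}{2(i+1)(i+2)}>2\eta.$$
Each successive pair of selections at such a node therefore uses both actions. A reader begins with its first action, because of the tie at $n(v)=0$. It then selects its second action, which the bonus favors by $c(1/4-3\zeta/2)\ge c/8>2\eta$.

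In particular, the first $T-1$ simulations make $5m-1$ calls at $v^\circ$. For $0\le\rho\le4$, consider the moment after $m-1+\rho m$ of these calls. By induction from the top, a router with $m'$ readers below it has been called $m'-1+\rho m'$ times and has equal counts, and each reader has been called $\rho$ times. So the first $m-1$ calls return $0$, and the rest form four *rounds*, each of which reaches every reader once.

Round 1 returns the readers' values. Rounds 2 and 3 return the values of their children, which sum to $2m\mu$.

*The order of the readers is fixed.* Until the final step of the lower bound, we consider only times before the trap is reached. Suppose a router has equal counts during round 2, 3, or 4. Its two actions have been selected equally often since the end of round 1. At that time, the left sum exceeded the right sum by at least $\lambda$. There have been at most $3m$ later returns, each within $\nu$ of $\mu$. Since $3m\nu<\lambda$, the router selects the left action. Thus round 4 reaches the readers in the order $1,\dots,m$.

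*The normalization reveals the running sum.* All returns so far are nonnegative, so $Q_{\min}=0$. Let $\alpha$ be the running average of the returns of $v^\circ$, so that *main* has mean $1+\alpha$. Through round 1 we have $\alpha\le m\lambda=\mu/10$. During rounds 2 to 4,
$$\alpha\le\frac{\mu}{10}+\frac{3m}{5m-1}(\mu+\nu)\le\frac{\mu}{10}+\frac23\cdot\frac{11\mu}{10}<\mu-\nu.$$
Every return in these rounds is at least $\mu-\nu$, so $\alpha$ increases throughout them. At the start of round 4 it exceeds $\mu/2$. All other actions have mean at most $1$. Hence $Q_{\max}=1+\alpha$ during round 4, under either version of the normalization.

*Round 4 performs binary search.* Let $\pi_{t-1}$ be the sum of $2^{-s}$ over the readers $s<t$ that selected their second action in round 4. When reader $t$ is reached in that round, $v^\circ$ has completed $n_t$ calls, with total return $\Sigma_t+\nu\pi_{t-1}$. Therefore
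$$Q_{\max}=1+\frac{\Sigma_t+\nu\pi_{t-1}}{n_t}.$$
Both actions of reader $t$ have count one. The score of the second minus the score of the first is $2\omega_t/Q_{\max}-\sqrt2\,c\zeta$. This is positive exactly when $\omega_t>\xi Q_{\max}$, that is, when
$$z>\pi_{t-1}+2^{-t}.$$
By induction on $t\le q$, reader $t$ selects its second action exactly when $z_t=1$. The trap is therefore reached in round 4 exactly when $z_q=0$.

*The last simulation reports the bit.* If $z_q=1$, the first $5m-1$ returns of $v^\circ$ have a positive sum. If $z_q=0$, the order of the readers may change after the trap, but the counts remain balanced. The sum is then at most
$$\Lambda+3m(\mu+\nu)-5m\mu<0.$$
Before the last simulation, the two root actions have equal counts. That simulation selects the action with the larger mean, which becomes the recommended action. So *main* is recommended exactly when $z_q=1$, and $\mathrm{Pdim}(\mathcal F)\ge dm>dT/10$.

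*Upper bound.* Fix an instance. It has fewer than $2^{h+4}=O(T)$ nodes. Between simulations, all statistics are determined as functions of $\theta$ by the number of simulations that have ended at each node. There are $2^{O(T)}$ ways to distribute at most $T$ simulations among these nodes. Hence only $2^{O(T)}$ affine functions of $\theta$ can occur as means.

The extremes $Q_{\min}$ and $Q_{\max}$ are identified by comparing pairs of these functions. When they are equal, the scores depend only on the counts. Otherwise, multiplying a score difference by $Q_{\max}-Q_{\min}$ gives an affine function specified by a node, its counts, and at most four means. The transcript is therefore determined by the signs of $2^{O(T)}$ affine functions.

For $N\ge d$ instances, the standard count of faces in a hyperplane arrangement [8] gives at most $(2^{O(T)}N/d)^d$ sign patterns. Shattering requires this number to be at least $2^N$, so $N=O(dT)$. ∎
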